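\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\ess}{\mathcal{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}

\title{Learning Causal Graphs with Small Interventions,\\ Optimally up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many experiments are needed to learn a causal graph from its essential graph when each experiment may intervene on at most $k$ variables. We give a randomized polynomial time algorithm that is optimal up to an absolute constant factor, for every essential graph and every $k$. The comparison is with the worst case expected cost of the best adaptive algorithm for that graph, which may be randomized and computationally unbounded. The best previous guarantee for general graphs was a factor $O(\log n\log k)$, or $O(\log n)$ for $k=1$.

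The proof rests on a new lower bound for chordal skeletons, computed by a dynamic program whose steps are linear programs. The dual solutions combine into a hard distribution over causal graphs, and the primal solutions tell the algorithm where to intervene. For complete graphs, the optimal randomized cost is $\Theta(n/k+\log\log n)$.
\end{abstract}

\section{Introduction}
Causal relations among random variables are commonly described by a directed acyclic graph (DAG). Observational data determine this graph only up to Markov equivalence, and the remaining directions must be found through interventions. Experiments are expensive, and a single experiment can control only a limited number of variables. This raises a basic design question: how should one choose interventions of size at most $k$ so as to use as few as possible?

Without the size limit, Hauser and B\"uhlmann \cite{HB14} showed that the deterministic answer is $\lceil\log\chi\rceil$, where $\chi$ is the size of the largest undirected clique. Hu, Li and Vetta \cite{HLV} obtained $O(\log\log n)$ with randomization and showed that this is tight for some graphs. Shanmugam, Kocaoglu, Dimakis and Vishwanath \cite{SKDV} studied bounded sizes. For complete graphs they identified the deterministic optimum with the size of a separating system, and they placed the randomized optimum between $\frac{n}{2k}$ and $O(\frac nk\log\log k)$ for $k=n^{r}$. For general chordal skeletons their bounds are a factor $\alpha$ apart, where $\alpha$ is the independence number. They asked for a stronger lower bound and a better approximation guarantee.

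Constant factors were later obtained for trees in a Bayesian model \cite{Gre}. For general graphs, later work has mostly compared algorithms with the \emph{verification number}, the cost of confirming a DAG that is already known \cite{Squ,PSS,CSB}. Choo, Shiragur and Bhattacharyya \cite{CSB} came within a factor $O(\log n)$ of it for $k=1$ and $O(\log n\log k)$ for $k>1$. This benchmark cannot give a constant factor: a path is verified by one single-variable intervention, but learning it takes $\Omega(\log n)$. Choo and Shiragur \cite{CSa} suggested comparing with the best algorithm that does not know the DAG. Their proxy for it \cite{CSb}, the largest verification number in the class, is still $1$ on a path. We compare with the best algorithm itself.

\textbf{Our Contributions:}
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=1.6em]
\item We give a polynomial time algorithm within a constant factor of the best randomized adaptive algorithm, for every essential graph and every $k$ (Theorem~\ref{thm:main}). In particular, its expected cost is at most a constant times the deterministic optimum.
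\item We prove an efficiently computable lower bound for randomized algorithms on chordal skeletons (Theorem~\ref{thm:lb}). It accounts for the cost of searching, and for the way in which different parts of the graph compete for the $k$ available variables.
\item We show that the randomized optimum for complete graphs is $\Theta(n/k+\log\log n)$, which closes the gap in \cite{SKDV} (Theorem~\ref{thm:clique}).
\end{enumerate}

\section{Background and Terminology}
\subsection{Essential graphs and interventions}
We use the model of \cite{SKDV}: there are no latent variables, the distribution is faithful, and conditional independences are known exactly. The undirected edges of the essential graph form a chordal graph $G$, and its directed edges may be ignored \cite{HB14,CSa}. We assume that $G$ has an edge. It need not be connected. It has $n$ vertices and clique number $\chi$. We identify vertex sets with induced subgraphs, and logarithms are in base $2$.

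An \emph{orientation} always means an acyclic orientation without immoralities, so that parent sets are cliques. The unknown DAG $D$ is an orientation of $G$. Any clique, in any order, comes first in some orientation \cite{HB14}. Intervening on $S$ reveals the directions of the edges \emph{cut} by $S$, that is, those with exactly one end in $S$. After a family $\mathcal I$ of interventions, the Meek rules \cite{Meek} compute the graph $\ess_{\mathcal I}(D)$ of all implied directions.

An intervention on a large set $S$ can be replaced by $\lceil|S|/k\rceil$ interventions of size at most $k$. Hence $N$ unrestricted interventions of total size $W$ cost at most $N+W/k$. We describe our algorithms with unrestricted interventions and bound both quantities.

\subsection{Problem Definition}
Let $R=R_k(G)$ be the minimum of $\max_D\E|\mathcal I|$ over all randomized adaptive algorithms that use interventions of size at most $k$ and end with $\ess_{\mathcal I}(D)=D$.

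\begin{problem}
Given $G$ and $k$, learn $D$ in polynomial time with an expected number of interventions as close as possible to $R_k(G)$.
\end{problem}

\subsection{Blocks}
Fix an orientation of a connected chordal graph $\Gamma$. Let $\pa(v)$ be the parent set of $v$, let $\fa(v)=\pa(v)\cup\{v\}$, and let $p(v)$ be the last parent of $v$. The set $\De(v)$ of descendants includes $v$. If $\pa(v)=\fa(p(v))$, the edge $p(v)\to v$ is \emph{covered} \cite{Chi}, and $v$ is a covered child of $p(v)$. A vertex is \emph{inner} if $\fa(v)$ is not a maximal clique. Put
\[
\nu(H)=|H|-(\text{number of maximal cliques of }H).
\]

A \emph{block} is a connected set $H$ whose vertices all have the same set $P_H$ of parents outside $H$. Its \emph{top} is its source. An \emph{exit} of $H$ is a vertex $e\notin H$ with $p(e)\in H$ and $P_H\subseteq\pa(e)$. The \emph{boundary sets} of $H$ are $P_H$ and the parent sets of its exits. A block is \emph{known} if the algorithm knows $(H,P_H)$.

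The next lemma collects mostly familiar facts. The tree in (a) is the Hasse tree of \cite{CSa}, and the count in (c) is from \cite{PSS}.

\begin{lemma}\label{lem:struct}
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item The edges $p(v)\to v$ form a spanning tree with the same ancestor relation as the DAG. Each clique lies on a path from the root. The set $\De(v)$ is a component of $\Gamma-\pa(v)$, and its neighborhood is $\pa(v)$.
\item If $v$ is not the root and is not the only covered child of $p(v)$, then $\pa(v)$ is a minimal separator.
\item A vertex is inner if and only if it has a covered child. There are $\nu(\Gamma)$ inner vertices. Their number in $\De(v)$ is $|\De(v)|$ minus the number of maximal cliques meeting $\De(v)$.
\item A block $H$ is a subtree. Vertices inner in $H$ are inner in $\Gamma$, and $\nu(H)+|P_H|\le\nu(\Gamma)$. Giving $H$ any other orientation yields an orientation of $\Gamma$ with the same parent sets outside $H$.
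\item A block stays a block if we add an exit, or the tail of a covered edge into its top. It is obtained from a component of the common neighborhood of $P_H$ by deleting $\De(e)$ for each exit $e$. The sets $\De(e)$ and $\pa(e)$ are determined by $(H,P_H)$.
\item The chain components of $\ess_{\mathcal I}$ are the maximal blocks containing no cut edge. They can be computed from the directions of the cut edges.
\end{enumerate}
\end{lemma}

By (d), the values $\nu$ of disjoint blocks sum to at most $\nu(\Gamma)$. All proofs are in the Appendix.

\section{Complete Graphs}
We begin with two lower bounds that hold for every $G$. The first is due to Porwal, Srivastava and Sinha \cite{PSS}. The second extends the lower bound of \cite{HLV} to many cliques.

\begin{lemma}\label{lem:basic}
We have $\nu(G)\le 2kR$. If $r\ge2R$ is an integer and $\ell=2^r+1$, then no orientation of $G$ has more than $2^{r\ell}$ disjoint blocks that each contain an $\ell$-clique. In particular, $\log\log(2\chi)=O(R)$.
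\end{lemma}

\begin{theorem}\label{thm:clique}
For $n\ge4$ and all $k\ge1$, $R_k(K_n)=\Theta(n/k+\log\log n)$.
\end{theorem}

The upper bound uses one random bisection, as in \cite{HLV}, followed by separating systems. A refinement handles any set of vertices in any chordal graph.

\begin{lemma}\label{lem:finish}
For any vertex set $Z$, the edges meeting $Z$ can be oriented in polynomial time by unrestricted interventions whose expected number is $O(R)$ and whose expected total size is $O(|Z|)$.
\end{lemma}

It therefore suffices to find the parent sets of all but $O(kR)$ vertices.

\section{General Chordal Graphs}
\subsection{A lower bound for chordal skeletons}
Exponentially many chain components can arise during learning. We restrict attention to a polynomial family of blocks with few exits, in the spirit of the bounded-boundary search trees of Berendsohn and Kozma \cite{BK}. In a chordal graph the boundary sets must be restricted as well.

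Fix a connected chordal graph $\Gamma$ and an integer $2\le T\le\lceil\log n\rceil+1$, which plays the role of a deadline. The construction has two versions, one for each phase of the algorithm:
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & applies when & $\delta$ & $\theta$ & $\tau(H)$\\ \hline
Phase 1 & $\nu(\Gamma)\le2\chi$ & $0$ & $T^{4/3}$ & $\nu(H)^{23/24}$\\
Phase 2 & $\nu(\Gamma)\le T^{4/3}$ & $\lceil\sqrt T\rceil$ & $0$ & $\nu(H)/2$
\end{tabular}
\end{center}

Let $\mathcal X$ consist of the empty set, the minimal separators and the maximal cliques of $\Gamma$. Then $|\mathcal X|\le2n$. A clique is \emph{canonical} if it equals $X_1\cup(X_2\cap(X_3\cup X_4))$ with all $X_i\in\mathcal X$. A clique is \emph{allowed} if it differs from a canonical clique in at most $\delta$ vertices.

A \emph{piece} is a block $(H,P_H)$ of some orientation of $\Gamma$ such that either
\begin{itemize}[topsep=2pt,itemsep=0pt]
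\item $H$ has at most three exits and all its boundary sets are allowed, or
\item $H$ is a clique, and $P_H$ and $P_H\cup H$ are allowed.
\end{itemize}
A piece is \emph{active} if it is not a clique and $\nu(H)>\theta$. A \emph{partition} $\pi$ of a piece $H$ divides it into pieces that are blocks for one common orientation of $H$. An active part $C$ is \emph{heavy} if $\nu(C)>\tau(H)$, and \emph{light} otherwise. Let $U(\pi)$ be the union of the heavy parts. Call $\pi$ \emph{halving} if each heavy part has at most $|H|/2$ vertices.

\begin{definition}\label{def:F}
For inactive pieces, $F(H,t)=0$. For active $H$, put $F(H,0)=\infty$. For $1\le t\le T$, let $F(H,t)$ be the least integer $b\ge0$ such that:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $\sum_{C\in\pi}F(C,t)\le b$ for every partition $\pi$ with at least two parts;
\item there is $x:H\to\mathbb R_{\ge0}$ with $x(H)\le16(1+b/T)$ such that $x(U(\pi))\ge1$ for every halving $\pi$ with
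\[
\val_t(\pi):=1+\sum_{C\text{ heavy}}F(C,t-1)+\sum_{C\text{ light}}F(C,t)>b .
\]
\end{enumerate}
\end{definition}

Informally, $F(H,t)$ estimates the number of variable accesses needed to handle $H$ in $t$ steps. Condition (ii) asks for a small fractional intervention that rules out every outcome that would be too expensive.

\begin{lemma}\label{lem:compute}
There are polynomially many pieces. For $t\ge1$ the values $F(H,t)$ are finite, and they and the vectors $x$ can be computed in polynomial time.
\end{lemma}

\begin{theorem}\label{thm:lb}
There is an absolute constant $c$ with the following property, in either phase. Let $\Gamma_1,\Gamma_2,\ldots$ be disjoint blocks of one orientation of $G$ to which the phase applies. If $T\ge cR$ or $T>\log n$, then
\[
\sum_iF(\Gamma_i,T)\le13\,kR .
\]
Here $F(\Gamma_i,T)$ is computed with $\Gamma=\Gamma_i$.
\end{theorem}

\subsection{Parent queries}\label{sec:query}
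An intervention on $S$ does not reveal the edges inside $S$. We postpone these edges by running the algorithm on a \emph{working orientation} $D^*$, which initially equals $D$. A vertex is \emph{fresh} until it is queried. We change $D^*$ only by reorienting blocks that consist of queried vertices. Thus fresh vertices always have their true parent sets.

In one \emph{round} we query a set $S$ of fresh vertices that lie in disjoint known blocks of $D^*$. Toss a coin for every vertex, and intervene separately on the heads and the tails of $S$. Each cut edge has a fresh end, so we learn its direction in $D^*$. Inside each known block, compute the maximal blocks not cut by these two interventions. Give those contained in $S$ an arbitrary orientation. We now know the parent set in $D^*$ of every vertex of $S$. Moreover:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(Q1)] Parent sets of vertices outside $S$ are unchanged.
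\item[(Q2)] If the coins of $v$ and $p(v)$ differ, then $v$ keeps all its parents, because it is the top of its block.
\end{itemize}
Querying a vertex a second time costs nothing. At most $\nu(G)\le2kR$ queried vertices are inner in $D$. We call the other queries \emph{paid}.

\subsection{Two ways to split a piece}
The algorithm holds disjoint known pieces of $D^*$, each with a counter $t$. For an active piece $H$ put
\[
b=F(H,t)+\nu(H),\qquad s=16(1+b/T),\qquad m=\max\{m_0,\lceil s^{1/6}\rceil\},\qquad \lambda=\lceil\log_m(\nu(H)+2)\rceil ,
\]
where $m_0\ge6$ is a large constant. Let $x$ be the vector of Definition~\ref{def:F}, and put $x'(v)=x(v)+2/|H|$. A partition is \emph{good} if $x'(U(\pi))<1$. A good partition is halving, so it satisfies $\val_t(\pi)\le F(H,t)$.

\begin{lemma}[Full step]\label{lem:full}
Let $W\subseteq H$ consist of at most four queried vertices. In $O(\lambda^2)$ rounds, with $O(m^6\lambda^2)$ expected paid queries, we can find a good partition of $H$ without changing the parent sets of $W$. Its heavy parts avoid $W$, have at most two exits, and have canonical boundary sets. The same holds for any larger value of $m$.
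\end{lemma}

In Phase 1 we have $s\ge\nu(H)^{1/4}$, so $\lambda=O(1)$. In Phase 2 a full step can be too slow, and we mostly use a quicker one. The \emph{median} $z$ of $H$ is the lowest vertex whose descendants include more than half of the inner vertices of $H$. A block of $H$ that misses $z$ has $\nu\le\nu(H)/2$.

\begin{lemma}[Quick search]\label{lem:quick}
Suppose that $H$ has at most two exits. There is a procedure with $O(1)$ rounds and $O(s)$ expected queries that reports failure with probability at most $2^{-6}$. Otherwise it returns a set $W\subseteq H$ of at most four queried vertices, and one of the following holds:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $z\in W$.
\item The maximal block $C$ of $H$ that contains $z$ and avoids $W$ has at most two exits. Moreover, $x'(C)<1$ or $\nu(C)\le\nu(H)-s^2$.
\end{enumerate}
In the second case, if the boundary sets of $C$ are allowed, then $C$ and the maximal blocks in $H-C$ form a partition of $H$.
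\end{lemma}

The boundary sets of $C$ need not be allowed. The next lemma shows that this happens only after $\nu$ has dropped substantially.

\begin{lemma}\label{lem:near}
Let $H_0$ be a block with canonical boundary sets. If $C\subseteq H_0$ is a block with $\nu(C)>\nu(H_0)-\delta$, then the boundary sets of $C$ are allowed.
\end{lemma}

\subsection{Description of the algorithm}
A phase starts from a list of known blocks $\Gamma$. Each is treated as a separate graph and is a piece with counter $T$. Active pieces are split in parallel until none remain. After a good partition, heavy parts get counter $t-1$ and the other parts keep $t$.

Phase 1 uses full steps with $W=\emptyset$. Phase 2 treats an active piece as follows.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item An initial piece, or a light part of the preceding step, takes a full step with $W=\emptyset$.
\item A heavy part repeats the quick search until it does not fail. If Lemma~\ref{lem:quick} supplies a partition, we use it. When that partition is not good, we call the step a \emph{stall}, and all parts keep $t$. If no partition is supplied, we take a full step with the returned set $W$.
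\item Once a piece and its predecessors have seen $T$ failures in total, that piece and all its successors use only full steps, with $m$ raised to at least $\nu(H)+2$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Learning with interventions of size at most $k$}\label{alg}
\begin{algorithmic}[1]
\State Query at most $\nu(G)$ vertices so that every maximal block avoiding them has $\nu\le2\chi$ (Appendix~\ref{app:main}).
\State Run Phase 1 on these blocks. Use the integer $T=T_1$ in $[\lceil\log\log 2\chi\rceil+1,\lceil\log n\rceil+1]$ that minimizes $T+\frac1k\sum_\Gamma F(\Gamma,T)$.
\State Run Phase 2 on the resulting pieces. Use the integer $T=T_2$ in $[T_1,\lceil\log n\rceil+1]$ that minimizes $T+\frac1k\sum_\Gamma F(\Gamma,T)$.
\State All pieces are now cliques. Let $Z$ be the union of the queried vertices and the pieces with at least two vertices.
\State Apply Lemma~\ref{lem:finish} to $Z$.
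\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every chordal graph $G$, every $k\ge1$ and every orientation $D$, Algorithm~\ref{alg} runs in polynomial time and always learns $D$. Its expected number of interventions of size at most $k$ is $O(R_k(G))$, with an absolute implied constant.
\end{theorem}

\section{Conclusions}
For every essential graph and every size limit, the optimal cost of adaptive causal discovery can be matched in polynomial time up to a constant factor. The constant and the degree of the polynomial are large, and we have not implemented the algorithm. The guarantee holds in expectation, and we make no claim about deterministic algorithms. A practical algorithm with the same guarantee is a natural next goal.

\begin{thebibliography}{99}\small
\bibitem{BK} B. A. Berendsohn and L. Kozma. Splay trees on trees. SODA, 2022.
\bibitem{Chi} D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI, 1995.
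\bibitem{CSa} D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. AISTATS, 2023.
\bibitem{CSb} D. Choo and K. Shiragur. New metrics and search algorithms for weighted causal DAGs. ICML, 2023.
\bibitem{CSB} D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. NeurIPS, 2022.
\bibitem{Gre} K. Greenewald, D. Katz, K. Shanmugam, S. Magliacane, M. Kocaoglu, E. Boix-Adser\`a and G. Bresler. Sample efficient active learning of causal trees. NeurIPS, 2019.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HB12} A. Hauser and P. B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. JMLR 13, 2012.
\bibitem{HB14} A. Hauser and P. B\"uhlmann. Two optimal strategies for active learning of causal models from interventional data. Int. J. Approx. Reasoning 55, 2014.
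\bibitem{HLV} H. Hu, Z. Li and A. Vetta. Randomized experimental design for causal graph discovery. NIPS, 2014.
\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab. 23, 1995.
\bibitem{Meek} C. Meek. Causal inference and causal explanation with background knowledge. UAI, 1995.
\bibitem{PSS} V. Porwal, P. Srivastava and G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. AISTATS, 2022.
\bibitem{SKDV} K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath. Learning causal graphs with small interventions. NIPS, 2015.
\bibitem{Squ} C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. NeurIPS, 2020.
\bibitem{WBL} M. Wien\"obst, M. Bannach and M. Li\'skiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. AAAI, 2021.
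\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:struct}}
(a) Since $\pa(v)$ is a clique, $\pa(v)\subseteq\fa(p(v))$. By induction, a parent $u$ of $v$ is a tree ancestor of $v$, and it is a parent of every later vertex on the tree path from $u$ to $v$. All the claims follow from this.

(b) Some vertex outside $\De(v)\cup\pa(v)$ is adjacent to all of $\pa(v)$. It is either a parent of $p(v)$ missing from $\pa(v)$, or another covered child. The set $\pa(v)$ separates this vertex from $v$ minimally.

(c) A common neighbor $y$ of $\fa(v)$ is a descendant of $v$. By the proof of (a), the tree child of $v$ towards $y$ is covered. The converse is clear. The vertices that are not inner are the last vertices of the maximal cliques, and a clique meets $\De(v)$ exactly when its last vertex lies there.

(d) Every vertex of $H$ except the top has a parent in $H$, and that parent comes after all of $P_H$. So $H$ is a subtree. An edge covered in $H$ is covered in $\Gamma$. Along a tree edge, $|\pa|$ increases by one if the edge is covered and does not increase otherwise. Hence at least $|P_H|$ inner vertices lie above $H$. After reorienting $H$, parent sets remain cliques. A cycle would have to leave $H$ and return through $P_H$, which is impossible because $P_H$ precedes $H$.

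(e) The first claim follows from $\pa(v)\subseteq\fa(p(v))$. If $h$ is the top, the component in question is the subtree $\{v\in\De(h):P_H\subseteq\pa(v)\}$, and a tree path in it leaves $H$ at an exit. The sets $\De(e)$ are exactly the components of $\Gamma-(H\cup P_H)$ whose neighborhoods strictly contain $P_H$.

(f) By \cite[Theorem 18]{HB12}, $\ess_{\mathcal I}$ is a chain graph in which cut edges are directed and no $a\to b-c$ is induced. So its chain components are uncut blocks. Conversely, by (d), each edge of an uncut block can take either direction without any change to the cut edges.

\subsection{Proof of Lemma \ref{lem:basic}}
Choose one covered child for each inner vertex. The chosen edges form disjoint paths, so they contain a matching of size $\nu(G)/2$ or more. Each of these edges is a block and must be cut. Hence $kR\ge\nu(G)/2$.

Suppose there are $M>2^{r\ell}$ such blocks. In each, put an $\ell$-clique first, in an independent uniformly random order. Call these cliques live. After an intervention, consider the larger side of each live set. If that side precedes the other side, it becomes the live set. Otherwise the clique dies. Reveal everything except the orders within live sets. These orders remain independent and uniform.

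Given the past, live cliques survive a step independently, each with probability at least $2^{-\ell}$. So some clique survives $r$ steps with probability at least $1-(1-2^{-r\ell})^M>1/2$. Its live set is an uncut block with at least two vertices. The expected cost is then more than $r/2\ge R$, a contradiction.

A $\chi$-clique placed first contains $\lfloor\chi/\ell\rfloor$ disjoint blocks of size $\ell$. This gives the last claim.

\subsection{Proof of Theorem \ref{thm:clique}}
The lower bound is Lemma~\ref{lem:basic}. For the upper bound, intervene on a uniformly random subset. The chain components are the maximal intervals of the causal order that lie on one side of it. Number each interval from $0$, and for each binary digit intervene on all vertices whose number has that digit equal to $1$. The number of each vertex has expectation $O(1)$ on average over the vertices, so the expected total size is $O(n)$. The longest interval has expected length $O(\log n)$, so the expected number of digits is $O(\log\log n)$.

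\subsection{Proof of Lemma \ref{lem:finish}}
We work with the true orientation $D$. A \emph{component} means a chain component inside $Z$ for the interventions made in this procedure. In epoch $j=1,2,\ldots$, put $r=3^j$ and $\ell=2^r+1$, and do the following.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Toss a coin for every vertex. Intervene on the heads and on the tails among the unresolved vertices. These are all of $Z$ in the first epoch, and later the vertices of components with an edge.
\item Subdivide the components without intervening. While an unmarked part $A$ contains an $\ell$-clique $Q$, imagine an orientation of $A$ with $Q$ first, as in \cite{WBL}. Replace $A$ by $Q$, which is marked, and by the maximal blocks in $A-Q$.
\item Color each unmarked part greedily along a perfect elimination ordering, with colors $0,\ldots,2^r-1$. For each of the $r$ binary digits, intervene on all vertices whose color has that digit equal to $1$.
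\end{enumerate}
Stop when all components are single vertices. This happens at the latest when $2^r\ge\chi$.

\emph{Total size.} After step 1 of epoch $j$, a vertex shares a component with its $i$th tree ancestor with probability at most $2^{-ij}$. So the components have at most $2^{1-j}|Z|$ edges in expectation. The color of a vertex is at most its number of earlier neighbors. Thus step 3 and the next step 1 have total size at most three times this number of edges. The sum over all epochs is $O(|Z|)$.

\emph{Number of interventions.} Suppose $r\ge2R$, and let $M=2^{r\ell}$. The marked cliques are disjoint blocks of one orientation, so there are at most $M$ of them. Take the tree paths in $D$ from the roots to their last vertices.

We claim that if a covered edge $u\to v$ still lies in a component after step 3, then $u$ is on one of these paths. This is clear if $u$ is in a marked clique. Otherwise $u$ and $v$ were separated when some part $A$ was split by some $Q$. Let $B$ be the set of descendants of $u$ in $D[A]$. If $B$ missed $Q$, we could orient $A-B$ with $Q$ first and keep $D$ on the edges meeting $B$. Then $\{u,v\}$ would be a block avoiding $Q$, and by Lemma~\ref{lem:struct}(f) it would not have been separated. So $B$ meets $Q$, which proves the claim.

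The blocks of $D$ that contain an $\ell$-clique are subtrees, and at most $M$ of them are disjoint. For subtrees of a forest, the packing and hitting numbers agree. So some $M$ vertices meet all these blocks.

Let $J=2^{3r}$, and suppose that after the next step 1 a component has clique number above $J$. It contains a downward path with at least $J$ covered edges. Hence it meets one of our $M$ paths in at least $J$ consecutive vertices. It also contains one of the $M$ hitting vertices, so this segment includes the vertex of the path nearest to that hitting vertex. All coins on the segment agree. A union bound gives probability at most $M^2J2^{1-J}<1/10$.

If there is no such component, the next epoch colors every component properly and finishes. Epoch lengths grow by a factor of at most $3$, so the expected number of interventions is $O(R)$.

\subsection{Proof of Lemma \ref{lem:compute}}
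There are $O(n^4)$ canonical cliques. In Phase 2, cliques have at most $T^{4/3}+1$ vertices. An allowed clique is specified by a canonical clique, a maximal clique containing it, and at most $\delta$ vertices of their union. This multiplies the count by $nT^{O(\sqrt T)}=n^{O(1)}$.

By Lemma~\ref{lem:struct}(a,e), there are polynomially many candidate pieces. A pair $(H,P)$ is a block of some orientation exactly when $H$ is connected, $P$ is a clique adjacent to all of $H$, and each component of $\Gamma-(H\cup P)$ has a clique as its neighborhood. Necessity follows from Lemma~\ref{lem:struct}(a,d). For sufficiency, put $P$ first, then $H$, and orient each component with its neighborhood first. So the pieces can be listed.

Induction on $|H|$, with $x\equiv1$, gives $F(H,t)\le T|H|-1$ for $t\ge1$.

In a partition of $H$, let $A$ be the part containing the top. The maximal blocks in $H-A$ are determined by $A$, and each is a union of parts. The top of such a block is the top of a part, and its exits are exits of $H$. So it is a piece of the first kind. Conversely, partitions of these blocks combine freely by Lemma~\ref{lem:struct}(d).

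Dynamic programming over the choice of $A$ therefore maximizes the sum in (i). Given $x$, it also finds the least $x(U(\pi))$ among halving partitions for each value of $\val_t(\pi)$, capped at $b+1$. This is a separation oracle for (ii), so the ellipsoid method applies \cite{GLS}.

\subsection{Proof of Theorem \ref{thm:lb}}
\emph{The hard distribution.} Let $b_0=\sum_iF(\Gamma_i,T)$, and assume $b_0>0$. We grow a random forest of nodes $(H,t,b)$ with integers $1\le b\le F(H,t)$. The roots are the nodes $(\Gamma_i,T,F(\Gamma_i,T))$ of positive value. Nodes with $t=0$ are leaves. At any other node, $b-1$ violates (i) or (ii).
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item If it violates (i), take a partition with $\sum_CF(C,t)\ge b$. Divide $b$ among its parts, all of which keep $t$.
\item Otherwise call the node \emph{random}, and put $s_b=16(1+(b-1)/T)$. By linear programming duality, there is a distribution on halving partitions with $\val_t\ge b$ such that $\Pr[v\in U(\pi)]\le1/s_b$ for every $v$. Draw $\pi$ from it. Divide $b-1$ among the parts, with heavy parts getting $t-1$ and light parts keeping $t$.
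\end{itemize}
Each part receives at most its own value of $F$, and the parts with a positive share become the children. Orient $G$ recursively, using a fixed orientation for each partition and each leaf. This is valid by Lemma~\ref{lem:struct}(d).

Some deterministic algorithm uses at most $R$ interventions in expectation on this distribution. A node is \emph{opened} when one of its vertices is first intervened on, and we then reveal its partition. The parent set of a vertex depends only on the partitions at the nodes that contain it. So the revealed data determine all answers, and unopened nodes keep their original distributions. Every node is a block with an edge, so every node is eventually opened.

\emph{Counting random nodes.} Let $N$ be their number. Replacing a node by its children never increases $\sum(2\nu(H)-1)$, and it decreases this sum if some child is light. So at most $2\nu(G)$ nodes have a light child.

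Process the intervened vertices one at a time. A vertex $v$ opens a chain of nodes. At each random node of the chain, either the chain ends, or $v$ enters a light child, or $v\in U(\pi)$. The last event has conditional probability at most $1/16$. Hence $\E N\le kR+2\nu(G)+\E N/16$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:N}
\E N\le6kR .
\end{equation}

\emph{A size-biased path.} As in the study of branching processes \cite{LPP}, choose a root with probability $b/b_0$. From a node of value $b$, move to a child of value $b'$ with probability $b'/b$. At a random node, stop with the remaining probability $1/b$. Each node is visited with probability $b/b_0$. The path therefore stops at a random node with probability $\E N/b_0$, and otherwise it reaches $t=0$.

Call a move that lowers $t$ a \emph{drop}. Reaching $t=0$ takes $T$ drops, each of which halves $|H|$. If $T>\log n$ this is impossible, and (\ref{eq:N}) gives $b_0\le6kR$.

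Now let $T\ge cR$. The path moves to a light child at most $\Lambda$ times, where $\Lambda=O(\log\log2\chi)=O(R)$ in Phase 1 and $\Lambda\le\frac43\log T$ in Phase 2. For large $c$ we have $5R+4\Lambda\le T/2$.

Call a drop \emph{immediate} if its two nodes are opened by the same intervention. Each intervention opens the lower node of at most one drop that is not immediate. To count immediate drops, fix an intervention $S$ and condition on the past. For an unopened node put $q=|S\cap H|$ and $\phi=\sqrt{q/s_b}$. Let $\phi'$ be the same quantity at the next node of the path, or $0$ if there is none.

The ratio $b/s_b$ is nondecreasing in $b$. Hence, by Cauchy--Schwarz, for any class $\mathcal J$ of children,
\[
\E[\phi';\text{ move to }\mathcal J]\le\Big(\Pr[\text{move to }\mathcal J]\cdot\E\sum_{C\in\mathcal J}|S\cap C|/s_b\Big)^{1/2}.
\]
In particular $\E\phi'\le\phi$. At a random node, the heavy children contribute at most $\phi/\sqrt{s_b}\le\phi/4$. The light children contribute at most $\phi\sqrt\beta$, where $\beta$ is the probability of a light move. An immediate drop has probability at most $\min\{1,q/s_b\}\le\min\{1,\phi\}$. Treating $\beta\ge1/4$ and $\beta<1/4$ separately, we obtain
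\[
\Pr[\text{immediate drop}]\le4(\phi-\E\phi')+4\beta .
\]
Sum this over the nodes of the path opened by $S$. The first term telescopes. Since $\phi\le1+qT/(16b)$, the expected value of $\phi$ at the first unopened node of the path is at most $1+T|S|/(16b_0)$. Summing over all interventions gives
\[
\E[\text{number of drops}]\le5R+\frac{TkR}{4b_0}+4\Lambda .
\]
The path thus reaches $t=0$ with probability at most $\frac12+\frac{kR}{4b_0}$. With (\ref{eq:N}), this gives $1\le\frac12+\frac{kR}{4b_0}+\frac{6kR}{b_0}$, and so $b_0\le13kR$.

\subsection{Tools for the two steps}
Let $H^+$ be $H$ together with its exits. It is a block. Each exit is a simplicial vertex of $H^+$ with a known parent set. So we can work with $H^+$ without knowing which vertices the exits are, and we regard them as already queried.

Fix a clique tree of $H^+$. Given vertex weights, assign the weight of each vertex to one maximal clique containing it. For a set $\cK$ of tree nodes, a \emph{region} is a component of the tree minus $\cK$. A connected vertex set avoiding $\bigcup\cK$ occurs only in the cliques of one region. Its neighbors in $\bigcup\cK$ belong to the nodes of $\cK$ adjacent to that region.

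\begin{lemma}\label{lem:tree}
In a node-weighted tree, any $O(1)$ prescribed nodes extend to a nonempty set $\cK$ of $O(m)$ nodes such that each region has at most a $1/m$ fraction of the weight and at most two neighbors in $\cK$.
\end{lemma}
\begin{proof}
Root the tree. Working upwards, select a node and cut off its remaining subtree whenever that subtree has more than a $1/m$ fraction of the weight. Add the root and the prescribed nodes. Then take the standard closure under lowest common ancestors, which at most doubles the size.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $I_0$ be an ordered set with weights $w$, where $w(I_0)\le m^d$ and $m\ge6$. In stage $j$, sample each $v\in I_{j-1}$ independently with probability $\min\{1,m^{j-d}w(v)\}$. Let $I_j$ be any subset of an interval of $I_{j-1}$ that contains no sample. The order may change between stages. Then each stage has at most $m^2$ samples in expectation, and $\Pr[w(I_{d+2})>1/m]\le(m^2+1)e^{-m}$.
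\end{lemma}
\begin{proof}
Let $M_j=m^{j-d}w(I_{j-1})$, so that $M_1\le m$. A maximal unsampled interval begins at the start or just after a sample. A union bound gives $\Pr[m^{j-d}w(I_j)\ge a\mid\text{past}]\le(1+M_j)e^{-a}$. Integration and Jensen's inequality yield $\E M_{j+1}\le m(1+\ln(1+\E M_j))$, so $\E M_j\le m^2$ by induction. For the last claim take $j=d+2$ and $a=m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:full}}
The main task is the following.

\medskip\noindent\emph{Claim.} Let $H$ be a known piece that is not a clique, and let $\tau\ge\nu(H)/m$. In $O(\lambda^2)$ rounds, with $O(m^5\lambda^2)$ expected paid queries and without changing the parent sets of $W$, we can partition $H$ so that each part
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item is a clique, or
\item has $\nu\le\tau$, or
\item avoids $W$, has weight at most $x'(H)/m$, has at most two exits, and has canonical boundary sets.
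\end{enumerate}

Take $\tau=\tau(H)$, which is at least $\nu(H)/m$ in both phases. Apply the claim to $H$. Then apply it seven more times, with the same $\tau$, $m$ and $x'$, to all parts that are not cliques and have $\nu>\tau$. There are always fewer than $m$ such parts. At the end each has weight at most $(s+2)/m^8<1/m$, so the partition is good. It remains to prove the claim.

\medskip\noindent\emph{Heads and strands.} A \emph{head} is the top of $H$, an exit of $H$, or a vertex of $H$ whose parent set is a minimal separator of $\Gamma$. Let $u(y)$ be the lowest head with $y\in\De(u(y))$. By Lemma~\ref{lem:struct}(b), the vertices with a given value of $u$ form a path of covered edges. We call this path a \emph{strand}.

\medskip\noindent\emph{Evaluating $u(y)$.} Let $y\in H$ be queried, and put $Y=\fa(y)\cap H$. Call a vertex of $Y$ \emph{exposed} if it has a parent in $H-Y$. The vertices of $Y$ after the last exposed one, or all of $Y$ if none is exposed, form the maximal path of covered edges in $H$ that ends at $y$. This path starts at a head, so knowing its parent sets determines $u(y)$.

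In round $j=1,\ldots,\lambda$, consider the fresh vertices of $Y$ that follow all queried exposed vertices, and query each with probability $m^{j-\lambda}$. At the end the whole path has been queried.

A fresh vertex of $Y$ that is not exposed is inner in $D$, so only exposed vertices are paid. The first round has at most $m$ queries in expectation. In round $j$, each exposed candidate is sampled and meets the condition of (Q2) with probability $m^{j-\lambda}/2$. These events are independent, because the edges $p(v)v$ form a forest, and such a vertex stays exposed. So at most $2m^{\lambda-j}$ exposed candidates remain in expectation. Every round therefore has at most $2m$ expected paid queries.

\medskip\noindent\emph{Choosing the cuts.} Apply Lemma~\ref{lem:tree} to the clique tree of $H^+$ with weights $x'$. Prescribe the clique of each exit and, for each $v\in W$, a clique containing $\fa(v)\cap H$. Take descendants in $H^+$, and let $\mu(u)$ be the number of inner vertices of $H$ in $\De(u)$. Put
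\[
\sigma(u)=\lceil\mu(u)/\tau\rceil+|\{K\in\cK:K\cap\De(u)\ne\emptyset\}| .
\]
This is an integer of size $O(m)$, and it can be computed from $\pa(u)$ by Lemma~\ref{lem:struct}(a,c). Both terms are nonincreasing down the tree. So the level sets of $y\mapsto\sigma(u(y))$ divide each $K\in\cK$ into intervals. We find the first and the last vertex $y$ of each interval, evaluate them, and \emph{mark} their heads $u(y)$.

To do this, run one search for each $K$ and each integer threshold, all in parallel. Its candidates are the vertices of $K$ between the last evaluated vertex at or above the threshold and the first evaluated vertex below it. Use Lemma~\ref{lem:thin} with $w\equiv1$ and $d=\lambda$. In each stage, query the samples in one round and then evaluate them in $\lambda$ rounds.

By (Q1), the first round fixes the parent sets of vertices sampled by no search, and the later rounds fix those of the samples. So their relative order does not change during the stage, and Lemma~\ref{lem:thin} applies. Stage $\lambda$ evaluates all remaining candidates. There are $O(m^2)$ searches, which gives the stated cost.

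\medskip\noindent\emph{The blocks between the cuts.} Divide $H$ into the maximal blocks $A$ not cut by any $\De(u)$ with $u$ marked. Lemma~\ref{lem:struct}(f) computes them. By maximality and Lemma~\ref{lem:struct}(b,e), each $A$ is a union of strands, its top is a head, and its exits are marked. Its boundary sets are thus minimal separators or boundary sets of $H$.

Let $y\in A\cap K$ with $K\in\cK$. Let $a$ and $q$ be the first and last vertices of the interval of $y$, and suppose that $u(q)\ne u(y)$. Then $A\subseteq\De(u(a))-\De(u(q))$, and both terms of $\sigma$ agree at $u(a)$ and $u(q)$. The first term gives $\nu(A)\le\tau$.

For an exit $e$ of $A$, the set $\De(e)$ meets some $K'\in\cK$ and so contains its last vertex. By the second term, that vertex is also in $\De(u(q))$. Since $p(e)\in A$, the exit $e$ lies on the path from the root to $u(q)$. No exit is an ancestor of another, so $A$ has at most one exit.

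Keep every $A$ with $\nu(A)\le\tau$ and at most one exit, as a part of type (2). For any other $A$, we have $u(q)=u(y)$ for all $y$ as above. This head is marked, so it is the top of $A$. Hence $Q=A\cap\bigcup\cK$ lies in an initial segment of the top strand $L$ of $A$, and this segment has been queried.

Reorder the segment in $D^*$ by moving $Q$ to the front and otherwise keeping the order. A vertex of $W$ in the segment does not move, because it and all its predecessors are in $Q$. Replace $A$ by $Q$, if it is nonempty, and by the maximal blocks $C$ in $A-Q$.

\medskip\noindent\emph{The blocks $C$ have type (3).} Each $C$ avoids $\bigcup\cK$. So it avoids $W$, it lies in one region, and it has weight at most $x'(H)/m$. Let $K_1,K_2\in\cK$ be the neighbors of that region, possibly equal.

An exit $e$ of $C$ is an exit of $A$. It is not an exit of $H$, since $p(e)\notin\bigcup\cK$. So $\pa(e)$ is a minimal separator. The connected set $\De(e)$ is adjacent to $C$ and meets $\bigcup\cK$, so it meets $K_1\cup K_2$. These sets are disjoint and nonadjacent for different exits. Hence $C$ has at most two exits.

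By Lemma~\ref{lem:struct}(b,e), $P_C$ is a minimal separator or equals $P_A\cup Q$. Let $X=P_A\cup L$. Every covered child of the last vertex of $L$ is a head. So $X\in\mathcal X$, or $X$ is the parent set of an exit of $H$. In the latter case $Q=L$.

If $Q=L$, then $P_A\cup Q=X$ is allowed. If in addition $X=P_C$, then the top of $C$ is a head in $H$, so $X$ is a minimal separator.

If $Q\ne L$, then $X\in\mathcal X$. Consider the block $C$ containing the first vertex of $L-Q$, and its cliques $K_1,K_2$. All of $Q$ is adjacent to $C$, so $Q\subseteq K_1\cup K_2$. Let $K_i^*$ be a maximal clique of $\Gamma$ containing $P_H\cup K_i$. Then
\[
P_A\cup Q=P_A\cup\big(X\cap(K_1^*\cup K_2^*)\big).
\]
Either $P_A$ is a minimal separator, or it equals $P_H$ and can be dropped from the right side. So $P_A\cup Q$ is canonical.

In both cases every $P_C$ is canonical, and $Q$, when nonempty, is a piece of type (1). This proves the claim.

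\subsection{Proof of Lemma \ref{lem:quick}}
Work in $H^+$, and extend $x'$ by giving each exit weight $1$. The total weight is at most $s+4$. Put $g=\lceil s^2\rceil$. By Lemma~\ref{lem:struct}(a,c), we can decide whether a queried vertex is an ancestor of $z$, and whether a known block contains $z$.

\medskip\noindent\emph{Probing a maximal clique $K$.} For each component $B$ of $H^+-K$, choose a set $S_B$ of $\min\{g,|N(B)|\}$ vertices of its neighborhood $N(B)\subseteq K$. For $v\in K$ put
\[
w(v)=x'(v)+\sum_{B:\,v\in S_B}x'(B).
\]
Then $w(K)\le g(s+4)\le m^{19}$.

Let $a_K$ be the last queried vertex of $K$ with $z\in\De(a_K)$, and let $q_K$ be the first queried vertex of $K$ with $z\notin\De(q_K)$. Either may be absent. Let $I$ be the set of vertices of $K$ between them. Its vertices are fresh, so by (Q1) we may apply Lemma~\ref{lem:thin} with $d=19$. After $21$ rounds, report failure if $w(I)>1/m$. If $a_K=z$, return $W=\{z\}$.

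Otherwise let $C_K$ be the maximal block of $H^+$ that contains $z$ and avoids $a_K,q_K$. Then $C_K\cap K\subseteq I$. Put $P=P_{C_K}\cap H$.

If $|P|\ge g$, then $a_K$ exists, and we return $W=\{a_K\}$. For the resulting block $C$, the set $C-\De(q_K)$ is a block inside $C_K$ with the same top as $C$. So $P\subseteq P_C$, and $\nu(C)\le\nu(H)-g$. All exits of $C$ are exits of $H$, as required.

Suppose now that $|P|<g$. We claim that
\begin{equation}\label{eq:probe}
x'(C_K-B_K)\le1/m\quad\text{for some component $B_K$ of $H^+-K$.}
\end{equation}
This is clear if $C_K$ misses $K$. Otherwise, the vertices of $K$ before $C_K\cap K$ are in $P$. Those after it lie in one set $\De(e)$ with $e\notin C_K$ and $p(e)\in C_K$. A component that meets $C_K$ and has a neighbor among these later vertices must meet the clique $\pa(e)$. At most one component does so, and we take it as $B_K$. If none does, $B_K$ is arbitrary.

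Any other component $B$ meeting $C_K$ has $N(B)\subseteq P\cup C_K$. Also $N(B)$ meets $C_K$, because $C_K$ is connected. Since $S_B=N(B)$ or $|S_B|>|P|$, the set $S_B$ meets $C_K\cap K$. Hence $x'(C_K-B_K)\le w(I)$, which proves (\ref{eq:probe}).

We say that $K$ \emph{points} to the branch of the clique tree containing $B_K$. Later rounds do not change the parent sets of $a_K$ and $q_K$, so they do not change $C_K$.

\medskip\noindent\emph{Searching the clique tree.} We maintain a region with at most two neighbors, each of which has been probed and points into it. Initially it is the whole tree. Apply Lemma~\ref{lem:tree} to the region together with its neighbors, which are prescribed and given weight zero. Probe the new nodes in parallel. Following the pointers leads to a smaller region of the same kind, or to two adjacent nodes that point at each other. We treat the latter as an empty region.

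After seven such stages, the region has weight at most $(s+4)/m^7\le1/3$. Let $K_1,K_2$ be its neighbors, possibly equal. Let $C$ be the maximal block of $H^+$ that contains $z$ and avoids the vertices $a_{K_i},q_{K_i}$. Then $C\subseteq C_{K_1}\cap C_{K_2}$, and the vertices of $B_{K_1}\cap B_{K_2}$ occur only in the region. So $x'(C)\le1/3+2/m<1$.

In particular, $C\subseteq H$. Every exit of $C$ lies in $H^+$, so by maximality it is $q_{K_1}$ or $q_{K_2}$. Return those of the four vertices that belong to $H$.

There are $O(m)$ probes. They use $O(m^3)=O(s)$ expected queries and fail with total probability $O(m^3e^{-m})$. This is at most $2^{-6}$ for large $m_0$.

Finally, consider a maximal block in $H-C$. Its exits are exits of $H$ or the top of $C$, so there are at most three. Its top is the top of $H$, is an exit of $C$, or has an uncovered incoming tree edge. So it is a piece whenever the boundary sets of $C$ are allowed.

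\subsection{Proof of Lemma \ref{lem:near}}
By Lemma~\ref{lem:struct}(d), $P_C$ consists of $P_{H_0}$ and fewer than $\delta$ further vertices. An exit of $C$ outside $H_0$ is an exit of $H_0$.

For an exit $e\in H_0$, follow covered edges from $e$ inside $H_0$ as far as possible, ending at $y$. The vertices before $y$ on this path are inner in $H_0$ and lie outside $C$. There are thus fewer than $\delta$ of them, and $|\fa(y)-\pa(e)|\le\delta$. The set $\fa(y)$ is a maximal clique of $\Gamma$ or the parent set of an exit of $H_0$. In both cases it is canonical.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Line 1.} Root a clique tree of each component of $G$. Give a node $K$ with parent $K'$ the weight $|K-K'|-1$, taking $K'=\emptyset$ at a root. The total weight is $\nu(G)$. Working upwards, select a node and cut off its remaining subtree whenever that subtree has weight above $\chi$. At most $\nu(G)/\chi$ cliques are selected, and we query their vertices. The union of the cliques of a region has $\nu\le2\chi$, and so does every block inside it.

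\medskip\noindent\emph{The cost of a phase.} Fix an initial block $\Gamma$, and put $b_0=F(\Gamma,T)+\nu(\Gamma)$. We show that it takes $O(T)$ rounds with certainty, and $O(b_0)$ paid queries in expectation.

A good partition lowers $\sum F$ by at least one. By (i), a stall does not raise it. So counters of active pieces stay positive, $\sum b$ never increases, and there are at most $F(\Gamma,T)$ good steps. The sum of $2\nu-1$ over active pieces never increases, and each stall lowers it. So there are at most $2\nu(\Gamma)$ stalls.

A \emph{lineage} is a sequence of active pieces, each a part of the previous one. It has fewer than $T$ good steps into a heavy part. A stall into a heavy part lowers $\nu$ by at least $(1+\nu/T)^2$, and hence raises $1/(1+\nu/T)$ by at least $1/T$. So there are at most $T$ such stalls. The number of steps into a light part is $O(\log\log2\chi)=O(T)$ in Phase 1, and at most $\frac43\log T\le T$ in Phase 2.

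Apart from rule 3, a full step or quick search with a schedule of $d$ rounds uses $O(ds)=O(d+db/T)$ expected paid queries. If every lineage lasts $O(T)$ rounds, the terms $db/T$ sum to $O(b_0)$. It remains to bound the duration of each lineage by $O(T)$, and the expected sum of all durations $d$ by $O(b_0)$. In Phase 1 we have $d=O(1)$, so both bounds hold.

In Phase 2, a lineage has at most $5T$ quick searches, including failures. Their expected total number is $O(b_0)$, since each fails with probability at most $2^{-6}$.

To count full steps, call a maximal sequence of steps that follows heavy parts a \emph{run}. Heavy parts are unique in Phase 2, so the runs partition the steps. Each run begins with a full step. Consider a later full step in it, and let $H_0$ be the heavy part left by the preceding full step.

The parent sets of $W$ are preserved, and hence so are the maximal blocks avoiding $W$. A new heavy part lies in one of them. If $z\in W$, there is no heavy part and the run ends. Otherwise the heavy part lies in the block $C$ of the quick search. Some boundary set of $C$ is not allowed, so $\nu(C)\le\nu(H_0)-\delta$ by Lemma~\ref{lem:near}.

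A run that starts with $2^j\le\nu<2^{j+1}$ therefore spends $O((1+2^j/\delta)(j+1)^2)$ rounds on full steps. Here $j\le\frac43\log T$, and successive runs on a lineage have decreasing $j$. So a lineage spends
\[
O(\log^3T+T^{5/6}\log^2T)=O(T)
\]
rounds on full steps. Runs with the same $j$ start at disjoint blocks, so there are at most $\nu(\Gamma)/2^j$ of them. The total duration of all full steps is therefore
\[
O\Big(\nu(\Gamma)\sum_{j\le\frac43\log T}(2^{-j}+T^{-1/2})(j+1)^2\Big)=O(\nu(\Gamma)).
\]

Under rule 3 we have $\lambda=1$. A piece of value $b$ then finishes in $O(T)$ rounds with $T^{O(1)}b$ expected paid queries. Follow a random lineage that enters each part with probability equal to its share of $b$. It sees $T$ failures with probability at most $2^{5T}2^{-6T}=2^{-T}$. So the pieces at which rule 3 first applies have expected total value at most $2^{-T}b_0$. Their expected cost is $O(b_0)$.

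\medskip\noindent\emph{Comparison with $R$.} By Lemma~\ref{lem:basic}, the range in line 2 contains a value $T=O(R)$ with $T\ge cR$ or $T>\log n$. Theorem~\ref{thm:lb} then shows that the minimum in line 2 is $O(R)$. In particular $T_1=O(R)$.

The pieces left by Phase 1 are disjoint blocks of $D^*$. Those that are not cliques have $\nu\le T_1^{4/3}$, and cliques need no processing. The same argument shows that the minimum in line 3 is $O(R)$.

Lines 1--3 thus use $O(R)$ rounds and $O(kR)$ expected queries, including the at most $\nu(G)$ unpaid ones. The final cliques with at least two vertices have total size at most $2\nu(G)$, so $\E|Z|=O(kR)$. By Lemma~\ref{lem:finish}, the whole algorithm uses $O(R)$ unrestricted interventions of total size $O(kR)$ in expectation. These cost $O(R)$ interventions of size at most $k$.

\medskip\noindent\emph{Correctness and running time.} A vertex outside $Z$ is fresh and forms a known block by itself, so we know its true parent set. Line 5 orients all other edges. The output is always $D$. Any orientation that agrees with $D$ on the cut edges would give the same output with the same coins, so $\ess_{\mathcal I}(D)=D$. There are polynomially many steps, and each takes polynomial time by Lemmas~\ref{lem:struct}(f) and~\ref{lem:compute}.

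\end{document}
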